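# Coarsening Graphs for Random Walks of Every Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Random-walk embeddings of a few relevant vertices can be computed on a small proxy graph, provided that the proxy reproduces the walks between them. Fahrbach, Goranci, Peng, Sachdeva and Wang showed that a Schur complement does this for one fixed geometric weighting of walk lengths. We study proxies that work for all weightings at once. For $k$ terminals, spectral error $\varepsilon$ and any fixed window size $W\ge4$, we prove that the optimal number of vertices is $k^{\Theta(1/\varepsilon)}$, whereas $O(k/\varepsilon^2)$ vertices suffice for $W\le3$. The lower bound uses locally testable codes and holds against arbitrary weighted undirected graphs. We also show that long walks do not destroy polynomial size. For fixed $\varepsilon$, every unweighted $n$-vertex graph has a single proxy on $\mathrm{poly}(k,\log n)$ vertices that preserves the Schur complement of $D-\theta A$ within a factor $1\pm\varepsilon$ for every $\theta\in[0,1]$. With additive error, $\mathrm{poly}(k)$ vertices preserve every PageRank matrix, heat kernel and DeepWalk window on the terminals.

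## 1 Introduction

Many graph embeddings are built from powers of the normalized adjacency matrix $N=D^{-1/2}AD^{-1/2}$. DeepWalk (Perozzi et al., 2014) averages the first $W$ powers, usually with $W=10$, and NetMF (Qiu et al., 2018) factors an entrywise logarithm of the rescaled average. Personalized PageRank and heat kernels weight the same powers differently. When only a set $T$ of $k$ *terminals* is of interest, it is natural to run these methods on a smaller graph containing $T$.

Fahrbach et al. (2020) gave this approach a rigorous basis. If walks of length $j$ have weight $\theta^j$ and the window is infinite, then the terminal block of the walk matrix is determined by the Schur complement of $D-\theta A$, which is a graph on $k$ vertices. That graph depends on $\theta$, and they note that geometric weights are only a stand-in for those of DeepWalk. Their experiments use coarsened graphs with windows of size 1, 2 and 10.

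This leaves a basic question. *How many vertices does a graph need in order to replace $G$ for random walks between terminals, however the walk lengths are weighted?* The difficulty is that the output must be a graph. With negative weights allowed, compressing $N$ to a Krylov space of dimension at most $k(W+1)$ preserves the first $W$ powers on $T$ exactly.

### 1.1 Our Contributions

We determine the optimal exponent for every fixed window, up to a constant factor. We also give bounds whose exponent does not depend on the length of the walks.

| Preserved on the terminals | Number of vertices | Theorem |
|---|---|---|
| Lengths $\le3$, spectral error $\varepsilon$ | $O(k/\varepsilon^2)$ | B.1 |
| Lengths $\le W$ for fixed $W\ge4$, spectral error $\varepsilon$ | $k^{\Theta(1/\varepsilon)}$ | 3.1, 5.1 |
| Lengths $\le4$, small constant relative error in each entry | $2^{\Omega(\sqrt k)}$ | 5.1 |
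| Lengths $\le4$, exactly | unbounded for $k=9$ | 5.4 |
| Schur complements for all $\theta$, factor $1\pm\varepsilon$ | $k^{\tilde\Omega(1/\varepsilon)}$ to $(k\log 2t_{\rm hit})^{\tilde O(1/\varepsilon^4)}$ | 3.2, 5.1 |
| All PageRank matrices, heat kernels and DeepWalk windows | $k^{C(\varepsilon)}$ | 4.1 |

Here $t_{\rm hit}$ is the largest expected hitting time of $T$, which is at most $n^3$ in an unweighted graph. In particular, size $\mathrm{poly}(k/\varepsilon)$ is impossible.

Our constructions describe each vertex by a few samples of where and when its walk hits $T$, and merge vertices with equal descriptions. For long walks, merging at every step creates too much error. We therefore assign each vertex its own merging rate and remove the rest of the vertex by Gaussian elimination. The main step is to find a single set of rates that works at all time scales.

For the lower bound, we hide an expander on the codewords of a locally testable code behind the terminals. Four-step statistics force almost every vertex of a sparsifier to decode to a codeword, and force its edges to follow the expander. Expansion then shows that more than half of the codewords occur.

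### 1.2 Other Related Works

Vattani et al. (2011) preserve personalized PageRank on a subset of vertices for one damping factor. Schur complement sparsifiers (Kyng and Sachdeva, 2016; Durfee et al., 2019) and subspace sparsifiers (Li and Schild, 2018) likewise treat one matrix. Cheng et al. (2015) sparsify the edges of one random-walk polynomial and keep all vertices. Loukas (2019) and Joly and Keriven (2024) bound coarsening errors in terms of how well a chosen subspace is preserved. Aznagulov (2026) counts the states that a reversible chain needs to reproduce two relaxation modes exactly under geometric constraints.

Merging vertices by a short list of terminal neighbors appears in the work of Chen and Tan (2024) on cut sparsifiers of quasi-bipartite graphs. Their size lower bound concerns contraction-based sparsifiers. Our fixed-window upper bound combines this kind of sampling, which goes back to Maurey, with a Galerkin error estimate.

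We also use several classical tools: the walk expansion of the Schur complement (see Durfee et al., 2019), Maz'ya's (2011) truncation argument, powers of supersolutions (see Devyver et al., 2014), the median of means (Nemirovsky and Yudin, 1983), and the replacement product (Reingold et al., 2002). The codes are those of Dinur et al. (2022). Good locally testable codes were found independently by Panteleev and Kalachev (2022).

## 2 Preliminaries

A graph is a finite symmetric nonnegative matrix $A$, with loops allowed and degrees $d_v=\sum_wA_{vw}>0$. Its volume is $\sum_vd_v$. Let $P=D^{-1}A$ and $N=D^{-1/2}AD^{-1/2}$. The input graph $G$ is connected and has $k\ge2$ terminals $T$ and a nonempty set $S$ of other vertices. We write $X_t$ for its random walk, $\tau$ for the hitting time of $T$, and $t_{\rm hit}=\max_v\mathbb E_v\tau$. Throughout, $\varepsilon\le 1/4$.

The Schur complement of a positive semidefinite matrix $M$ is given by $f^\top\mathbf{SC}(M,T)f=\min\{u^\top Mu:u|_T=f\}$. If $M$ is invertible, then $\mathbf{SC}(M,T)^{-1}=(M^{-1})_{TT}$.

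**Definition 2.1.** Let $H$ be any graph whose vertex set contains $T$.

- $H$ is a *$(W,\varepsilon)$-walk sparsifier* if $\|(N_H^j)_{TT}-(N_G^j)_{TT}\|\le\varepsilon$ in spectral norm for $1\le j\le W$.
- $H$ is an *entrywise* $(W,\varepsilon)$-walk sparsifier if each entry of these matrices is preserved within a factor $1\pm\varepsilon$.
- $H$ is *$\varepsilon$-universal* if, for all $\theta\in[0,1]$,
$$(1-\varepsilon)\,\mathbf{SC}(D-\theta A,T)\preceq\mathbf{SC}(D_H-\theta A_H,T)\preceq(1+\varepsilon)\,\mathbf{SC}(D-\theta A,T).$$

The constructions in Sections 3 and 4 also preserve the terminal degrees and the volume, so their guarantees transfer to the usual rescalings of $N^j$. The lower bounds assume neither property. All guarantees concern walk matrices before any logarithm or SVD is applied.

In this section and the next, $\langle x,y\rangle=\sum_vd_vx(v)y(v)$, and $\|\cdot\|_S$ is the corresponding norm restricted to $S$. The energy of $u$ is
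$$\mathcal E(u)=\langle u,(I-P)u\rangle=\tfrac12\sum_{v,w}A_{vw}(u(v)-u(w))^2.$$
For $\kappa:S\to[0,\infty)$ and $f:T\to\mathbb R$, let
$$Y_\kappa(f)=\min_{u|_T=f}\ \mathcal E(u)+\sum_{v\in S}d_v\kappa(v)u(v)^2 .$$
Taking $\kappa$ to be the constant $s=(1-\theta)/\theta$ gives
$$f^\top\mathbf{SC}(D-\theta A,T)f=\theta\Big(Y_s(f)+s\sum_{a\in T}d_af(a)^2\Big).\tag{1}$$

The minimizer satisfies $(1+\kappa)u=Pu$ on $S$. Hence $u(v)=\mathbb E_v[f(X_\tau);\text{ the walk survives}]$, where the walk survives each visit to $w\in S$ with probability $1/(1+\kappa(w))$. Let $g_\kappa(v)$ be the probability of surviving until $T$.

An *excursion* starts at a terminal $a$, chosen with mass $d_a$, and runs until its next visit to $T$. The resulting measure $\mathbf n$ is invariant under time reversal. Let $f_0,f_1$ be the values of $f$ at the two ends, and let $w_\kappa$ be the product of the survival probabilities along the excursion. Since $Y_\kappa(f)=\sum_{a\in T}d_af(a)(f(a)-Pu(a))$,
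$$Y_\kappa(f)=\mathbf n[f_0^2-w_\kappa f_0f_1]=\tfrac12\mathbf n[w_\kappa(f_0-f_1)^2]+\mathbf n[(1-w_\kappa)f_0^2].\tag{2}$$

## 3 Graph Coarsening Algorithms

Both algorithms use the following operation. Give each vertex $v$ a distribution $\pi_v$ on a finite set of *types*, where each terminal has a single type that no other vertex uses.

*Splitting* produces the graph $\hat G$ on the pairs $(v,\sigma)$ with $\pi_v(\sigma)>0$, with edge weights $A_{vw}\pi_v(\sigma)\pi_w(\sigma')$. Functions on $G$ lift to $\hat G$ with the same norm and energy, and the walk operator $\hat P$ acts on them as $P$ does.

*Merging* identifies vertices of equal type and adds their edge weights. Functions on the merged graph are the functions on $\hat G$ that depend only on the type. If $\Pi$ is the orthogonal projection onto them, the merged walk operator is $\Pi\hat P\Pi$. Both steps preserve the terminal degrees and the volume.

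### 3.1 A Fixed Window

> **Algorithm 1: SampleAndMerge**
> 1. A *label* at $v\in S$ is obtained by running a walk from $v$. It is $(\tau,X_\tau)$ if $\tau\le W$, and $\bot$ otherwise.
> 2. Let $\pi_v$ be the law of $q=\lceil W^2/\varepsilon\rceil$ independent labels at $v$.
> 3. Split and merge according to $\pi$.

**Theorem 3.1.** *Algorithm 1 returns a $(W,\varepsilon)$-walk sparsifier with at most $k+(kW+1)^{\lceil W^2/\varepsilon\rceil}$ vertices.*

*Proof.* Let $f$ be a unit function supported on $T$. Put $u_j=P^jf$ and $\tilde u_j=(\Pi\hat P)^jf$.

For $j\le W$, the variable $\mathbf 1_{\tau\le j}\,u_{j-\tau}(X_\tau)$ is a function of the label. It is the conditional expectation of $f(X_j)$ given the walk up to time $\min(\tau,j)$. So it has mean $u_j(v)$ and second moment at most $P^j(f^2)(v)$. Averaging it over the $q$ labels gives a function of the type, and therefore
$$\|(I-\Pi)u_j\|^2\le\frac1q\sum_vd_vP^j(f^2)(v)=\frac1q .$$
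By induction $\|u_j-\tilde u_j\|\le j/\sqrt q$, and hence $\|(I-\Pi)\hat P\tilde u_{j-1}\|\le j/\sqrt q$. For $t\le W$, telescoping gives
$$|\langle f,u_t-\tilde u_t\rangle|=\Big|\sum_{j=1}^t\big\langle(I-\Pi)u_{t-j},\,(I-\Pi)\hat P\tilde u_{j-1}\big\rangle\Big|\le\frac{W^2}q\le\varepsilon.\qquad\square$$

### 3.2 All Time Scales

The exponent in Theorem 3.1 grows with $W$. The next theorem removes this dependence on the time scale.

**Theorem 3.2.** *Every graph has an $\varepsilon$-universal sparsifier with the same terminal degrees and volume, and with*
$$\big(k\varepsilon^{-1}\log 2t_{\rm hit}\big)^{O(\varepsilon^{-4}\log(1/\varepsilon))}$$
*vertices.*

We first define the merging rates.

**Definition 3.3 (Frozen rates).** Increase $s$ continuously from $0$, keeping $\kappa_s(v)=s$ at every unfrozen $v\in S$. When $g_{\kappa_s}(v)$ falls to $\varepsilon$, freeze $\kappa_s(v)$ at its current value, and call this value $r(v)$.

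The survival probabilities start at $1$ and decrease continuously. An unfrozen vertex has $g_{\kappa_s}(v)\le1/(1+s)$. Thus $0<r\le1/\varepsilon$ and $\kappa_s=\min(s,r)$, and
$$g_{\kappa_s}(v)\ge\varepsilon\ \text{ if }s\le r(v),\qquad g_{\kappa_s}(v)\le\varepsilon\ \text{ if }s\ge r(v).\tag{3}$$

> **Algorithm 2: MergeAndEliminate**, given a finite grid $\Lambda\subset[0,\infty)$
> 1. A *label* at $v\in S$ is obtained from a walk started at $v$ and an independent uniform $\xi\in[0,1]$. It records $X_\tau$ and the initial segment $\{z\in\Lambda:\xi\le(1+z)^{-\tau}\}$ of $\Lambda$.
> 2. A *hub* is a tuple of $3q$ labels, where $q=\lceil\varepsilon^{-4}\ln(1/\varepsilon)\rceil$. Let $\mu_v$ be the law of $3q$ independent labels at $v$.
> 3. Put $p(v)=r(v)/(r(v)+\varepsilon)$. Let $\pi_v$ give mass $p(v)\mu_v(\sigma)$ to each hub $\sigma$, and mass $1-p(v)$ to a type private to $v$. Split and merge.
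> 4. Eliminate all private types by taking the Schur complement of the Laplacian.
> 5. Choose loops so that each terminal $a$ has degree $d_a$ and each hub $\sigma$ has degree $\sum_{v\in S}d_v\mu_v(\sigma)$.

The loops in Step 5 are nonnegative. Indeed, elimination only decreases diagonal entries of the Laplacian, and the prescribed degrees are at least the degrees after Step 3. The output $H$ is connected, has the volume of $G$, and has at most $k+(k(|\Lambda|+1))^{3q}$ vertices.

The proof of Theorem 3.2 uses three lemmas. The first says that the rates are large enough to capture every scale, yet small enough to be controlled by the energy.

**Lemma 3.4.**

(a) *$Y_{\min(s,r)}(f)\ge(1-\varepsilon)Y_s(f)$ for all $s\ge0$ and all $f$.*

(b) *$\sum_{v\in S}d_vr(v)y(v)^2\le16\varepsilon^{-2}\mathcal E(y)$ for every $y$ that vanishes on $T$.*

*Proof.* (a) Assume $s>0$. Let $\kappa=\kappa_s$ and $\psi=\varepsilon+(1-\varepsilon)g_s$. We have $g_\kappa\le\psi$ on $T$, and by (3) also on $\{r\le s\}$. At all other vertices, $(1+s)(\psi-g_\kappa)\ge P(\psi-g_\kappa)$. So $\psi-g_\kappa$ has no negative minimum, which means $g_\kappa-g_s\le\varepsilon(1-g_s)$. Using (2), reversal and $w_\kappa\ge w_s$,
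$$\begin{aligned}Y_s(f)-Y_\kappa(f)&\le\mathbf n[(w_\kappa-w_s)f_0^2]=\sum_{a\in T,\,v\in S}f(a)^2A_{av}(g_\kappa-g_s)(v)\\&\le\varepsilon\,\mathbf n[(1-w_s)f_0^2]\le\varepsilon Y_s(f).\end{aligned}$$

(b) Cutting an excursion at a visit to $v\in S$ and reversing the first part gives
$$\mathbf n[w_\kappa\cdot\#\{\text{visits to }v\}]=d_v(1+\kappa(v))\,g_\kappa(v)^2.$$
For a fixed excursion, $-\frac{d}{ds}w_{\kappa_s}$ equals $w_{\kappa_s}/(1+s)$ times the number of visits to unfrozen vertices of $S$. Its integral over $s$ is at most $1$. Hence, for every $K\subseteq S$,
$$\mathbf n[\text{the excursion visits }K]\ge\sum_{v\in K}d_v\int_0^{r(v)}g_{\kappa_s}(v)^2\,ds\ge\varepsilon^2\sum_{v\in K}d_vr(v).$$
The left side is the effective conductance between $T$ and $K$. By the Dirichlet principle, it is the least energy of a function equal to $0$ on $T$ and $1$ on $K$.

For $j\in\mathbb Z$, let $K_j=\{|y|\ge2^j\}$ and $y_j=\min\{(|y|-2^{j-1})_+,2^{j-1}\}$. The $y_j$ are nondecreasing functions of $|y|$ that sum to $|y|$, so $\sum_j\mathcal E(y_j)\le\mathcal E(y)$. Therefore
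$$\sum_vd_vr(v)y(v)^2\le\sum_j4^{j+1}\sum_{v\in K_j}d_vr(v)\le\varepsilon^{-2}\sum_j4^{j+1}4^{1-j}\mathcal E(y_j)\le16\varepsilon^{-2}\mathcal E(y).\qquad\square$$

Next we estimate the minimizer from a hub. We use a median of three means, which suppresses the contribution of rare long walks.

**Lemma 3.5.** *Let $z\in\Lambda$, and let $u$ attain $Y_z(f)$. There is a function $\hat u$ on hubs whose error $\mathrm{err}(v)=\mathbb E_{\sigma\sim\mu_v}(\hat u(\sigma)-u(v))^2$ satisfies:*

(a) *$\sum_vd_vr(v)\,\mathrm{err}(v)=O(\varepsilon^{-2}q^{-1}\ln q)\,Y_z(f)$;*

(b) *$s\sum_vd_v\,\mathrm{err}(v)\le6Y_z(f)/q$ if $s=z$, or if $z=0$ and $s\le1/t_{\rm hit}$.*

*Proof.* Run the walk from $v$ with killing parameter $z$, stopped at $T$. Let $M_t=u(X_t)$, with value $0$ after killing. This is a bounded martingale. Its limit has the law of $f(X_\tau)\mathbf 1\{\xi\le(1+z)^{-\tau}\}$, which is a function of the label.

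Divide the labels of a hub into three groups of $q$, and let $\hat u$ be the median of the three sample means. The median of $x_1,x_2,x_3$ has square at most $\sum_{i<j}|x_i||x_j|$. Writing $\bar M$ for one sample mean, independence gives
$$\mathrm{err}(v)\le3\big(\mathbb E_v|\bar M-u(v)|\big)^2.\tag{4}$$
Let $\Gamma(v)$ be the variance of one martingale step from $v\in S$. Since $Pu=(1+z)u$ on $S$,
$$(1+z)\Gamma(v)=\sum_wP_{vw}(u(w)-u(v))^2+zu(v)^2,\quad\text{so}\quad(1+z)\sum_{v\in S}d_v\Gamma(v)\le2Y_z(f).\tag{5}$$
The operator $\mathcal G_z=\sum_{t\ge0}(P_{SS}/(1+z))^t$ is self-adjoint and entrywise nonnegative, and $\mathrm{Var}_v(M_\infty)=\mathcal G_z\Gamma(v)$. In both cases of (b) we have $s\,\mathcal G_z1\le1+z$. Thus (b) follows from (4) and (5).

For (a), let $\lambda=\varepsilon^2/32$. By Lemma 3.4(b), the self-adjoint operator $I-P_{SS}-\lambda\,\mathrm{diag}(r)$ is positive definite. Its off-diagonal entries are nonpositive, so its inverse is entrywise nonnegative. Applying the inverse to $1$ gives $\Phi>0$ with $P_{SS}\Phi\le(1-\lambda r)\Phi$.

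Put $\beta=1/\ln q\le1/2$. By concavity, $P_{SS}\Phi^\beta\le(1-\beta\lambda r)\Phi^\beta$, and hence
$$\mathcal G_0(r\Phi^\beta)\le\Phi^\beta/(\beta\lambda).\tag{6}$$

Set $\Phi=0$ on $T$ and after killing, and let $R_t=\max_{i\le t}\Phi(X_i)/\Phi(v)$. Since $\Phi(X_t)$ is a nonnegative supermartingale, $\Pr[R_\infty>x]\le1/x$. So $q$ independent copies satisfy
$$\mathbb E\max_{j\le q}(R_\infty^{(j)})^\beta\le q^\beta/(1-\beta)\le2e.$$
Consider the martingale $\tilde M_t=\sum_{i<t}R_i^{-\beta/2}(M_{i+1}-M_i)$, and let $\tilde M_*=\sup_t|\tilde M_t|$. Doob's inequality gives
$$\mathbb E_v\tilde M_*^2\le4\Psi(v),\qquad\text{where }\Psi=\Phi^\beta\,\mathcal G_0(\Phi^{-\beta}\Gamma).$$
As $R_t$ is nondecreasing, summation by parts gives $|M_\infty-u(v)|\le2R_\infty^{\beta/2}\tilde M_*$. By symmetrization and Cauchy–Schwarz,
$$\mathbb E_v|\bar M-u(v)|\le\frac2q\,\mathbb E\Big(\sum_{j\le q}\big(M_\infty^{(j)}-u(v)\big)^2\Big)^{1/2}\le\frac4q\sqrt{2e}\,\sqrt{4q\Psi(v)} .$$
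Thus $\mathrm{err}=O(\Psi/q)$ by (4). Finally, (5) and (6) give
$$\sum_vd_vr(v)\Psi(v)=\langle\mathcal G_0(r\Phi^\beta),\Phi^{-\beta}\Gamma\rangle\le\frac{2Y_z(f)}{\beta\lambda}.\qquad\square$$

**Lemma 3.6.** *The output $H$ of Algorithm 2 satisfies $Y_s^H\ge(1-2\varepsilon)Y_s$ for all $s\ge0$. It satisfies $Y_s^H\le(1+O(\varepsilon))Y_s$ for $s\in\Lambda$, and also for all $s\le\varepsilon/t_{\rm hit}$ if $0\in\Lambda$.*

*Proof.* Elimination minimizes over the values at private types. So $Y_s^H(f)$ is the minimum of
$$\mathcal E_{\hat G}(U)+s\sum_{v\in S}d_v\,\mathbb E_{\sigma\sim\mu_v}U(\sigma)^2\tag{7}$$
over functions $U$ of the type with $U|_T=f$.

For the lower bound, put $\bar u(v)=\mathbb E_{\pi_v}U$ and $y(v)=\mathbb E_{\mu_v}U$. Then
$$\mathcal E_{\hat G}(U)=\mathcal E(\bar u)+\sum_vd_v\mathrm{Var}_{\pi_v}(U).$$
At $v\in S$, the variance is at least $\frac p{1-p}(y-\bar u)^2=\frac r\varepsilon(y-\bar u)^2$. Also
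$$\frac r\varepsilon(y-\bar u)^2+sy^2\ge\frac{sr}{r+\varepsilon s}\,\bar u^2\ge\frac{\min(s,r)}{1+\varepsilon}\,\bar u^2.$$
So (7) is at least $Y_{\min(s,r)}(f)/(1+\varepsilon)$, and Lemma 3.4(a) applies.

For the upper bound, take $z=s$ in the first case and $z=0$ in the second. Let $u,\hat u$ be as in Lemma 3.5, and put $Q=\mathcal E(u)+s\|u\|_S^2\ge Y_z(f)$. Let $U$ equal $\hat u$ on hubs and $u(v)$ on the private type of $v$.

Expand (7) around the lift of $u$. We have $(I-P)u=-zu$ on $S$, and $\mathcal E_{\hat G}(U-u)\le2\|U-u\|^2$. With $Q'=s\sum_vd_v\,\mathrm{err}(v)$, Cauchy–Schwarz bounds (7) by
$$Q+2\sum_vd_vp(v)\,\mathrm{err}(v)+4\sqrt{QQ'}+Q'.$$
Since $p\le r/\varepsilon$, Lemma 3.5 and the choice of $q$ bound this by $(1+O(\varepsilon))Q$.

In the first case $Q=Y_s(f)$. In the second, completing the square and using $\|\mathcal G_0\|\le t_{\rm hit}$ gives
$$Q-Y_s(f)=s^2\big\langle u|_S,\,((1+s)I-P_{SS})^{-1}u|_S\big\rangle\le s^2t_{\rm hit}\|u\|_S^2\le\varepsilon Q.\qquad\square$$

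*Proof of Theorem 3.2.* Let $\Lambda$ consist of $0$ and a geometric progression of ratio $1+\varepsilon$ from $\varepsilon/t_{\rm hit}$ to just beyond $1/\varepsilon$. It has $O(\varepsilon^{-1}\log(t_{\rm hit}/\varepsilon))$ points.

In any graph, $Y_z\le Y_s\le(s/z)Y_z$ for $0<z\le s$. So Lemma 3.6 and (1) give a factor $1\pm O(\varepsilon)$ for all $s\le1/\varepsilon$. The remaining values of $\theta$ are below $\varepsilon$, and for them both Schur complements lie between $(1-\varepsilon)D_{TT}$ and $(1+\varepsilon)D_{TT}$. Rescaling $\varepsilon$ completes the proof. $\square$

## 4 Guarantees for Graph Embeddings

With additive error, the size can be made independent of the input graph altogether.

**Theorem 4.1.** *Every graph $G$ has a sparsifier $H$ with $k^{\mathrm{poly}(1/\varepsilon)}$ vertices, and with the same terminal degrees and volume, such that*
$$\|F(N_H)_{TT}-F(N_G)_{TT}\|\le\varepsilon$$
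*for all PageRank filters $F(x)=\frac{1-\theta}{1-\theta x}$ with $0\le\theta<1$, and all heat kernels $F(x)=e^{-t(1-x)}$ with $t>0$.*

*With $k^{C(\varepsilon)}$ vertices, where $C(\varepsilon)$ depends only on $\varepsilon$, the bound holds in addition for all DeepWalk filters $F(x)=\frac1W\sum_{j=1}^Wx^j$ with $W\ge1$.*

We use the following lemma here and in Section 5.

**Lemma 4.2.** *Suppose that the PageRank filters of $G$ and $H$ differ on $T$ by at most $\eta\le1/4$ in norm for all $\theta\in[0,1/2]$. Then $\Delta_j=(N_H^j)_{TT}-(N_G^j)_{TT}$ satisfies $\|\Delta_j\|\le4\eta(4L^2)^j$, where $L=\lceil\log_2(1/\eta)\rceil$.*

*Proof.* Since $\|\Delta_j\|\le2$, the claim is trivial for $j>L$. For a unit vector $x$, the polynomial $\sum_{j\le L}\theta^jx^\top\Delta_jx$ is bounded by $4\eta$ on $[0,1/2]$. By Markov's inequality for polynomials, each differentiation multiplies this bound by at most $4L^2$. $\square$

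*Proof of Theorem 4.1.* Let $\mathcal L=I-N$. The PageRank block is $R(s)=[s(s+\mathcal L)^{-1}]_{TT}$ with $s=(1-\theta)/\theta$. It is continuous and nondecreasing in the semidefinite order. Its limit at $\infty$ is $I$, and its limit at $0$ depends only on the terminal degrees and the volume.

Choose $O(k/\eta)$ grid points that cut $(0,\infty)$ into intervals on which $\mathrm{tr}\,R_G$ grows by at most $\eta$. Run Algorithm 2 with this grid and accuracy $\eta$. The output has $k^{\mathrm{poly}(1/\eta)}$ vertices. By Lemma 3.6 and (1), $\|R_H-R_G\|=O(\eta)$ on the grid. The limits at $0$ and $\infty$ agree, so monotonicity extends this bound to all $s>0$.

The function $R_H-R_G$ is analytic and has norm at most $4$ on the sector $|\arg z|\le5\pi/6$. The three-lines theorem, in the variable $\log z$, bounds it by $O(\eta^{1/5})$ for $|\arg z|\le2\pi/3$. Now use
$$(e^{-t\mathcal L})_{TT}=\frac1{2\pi \mathrm i}\int e^{tz}R(z)\frac{dz}z .$$
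The contour consists of the rays $\arg z=\pm2\pi/3$, $|z|\ge1/t$, joined by the arc of radius $1/t$ that crosses the positive axis. On it, $\int|e^{tz}|\,|dz|/|z|=O(1)$. So all heat kernels have error $O(\eta^{1/5})$, and $\eta=\Theta(\varepsilon^5)$ proves the first claim.

For the second claim, note that $\sum_{j\ge1}|(1-\lambda)^j-e^{-j\lambda}|=O(1)$ for $\lambda\in[0,1/2]$, because the $j$-th term is at most $j\lambda^2e^{-(j-1)\lambda}$. For $\lambda\in[1/2,2]$, both geometric series have bounded partial sums. So the DeepWalk filter is within $O(1/W)$ of an average of heat kernels, uniformly on $[-1,1]$. This handles all $W$ above some $W_0=O(1/\varepsilon)$. Lemma 4.2 handles all $W\le W_0$ once $\eta$ is small enough in terms of $\varepsilon$. $\square$

## 5 Lower Bounds

**Theorem 5.1.** *There is a constant $\varepsilon_0>0$ such that, whenever $k^{-1/3}\le\varepsilon\le\varepsilon_0$, each of the following holds for some graph with at most $k$ terminals.*

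(a) *Every $(4,\varepsilon)$-walk sparsifier has $k^{\Omega(1/\varepsilon)}$ vertices.*

(b) *Every entrywise $(4,\varepsilon_0)$-walk sparsifier has $2^{\Omega(\sqrt k)}$ vertices.*

(c) *Every $\varepsilon$-universal sparsifier has $k^{\Omega(1/(\varepsilon\log^8(1/\varepsilon)))}$ vertices.*

Part (a) matches Theorem 3.1 for every fixed $W\ge4$. In this section, inner products are Euclidean and hidden constants are absolute.

### 5.1 The Hard Graph

We need the following codes, which Appendix A derives from the theorem of Dinur et al. (2022). A *check* is a set $Q$ of coordinates. A word *fails* it if its restriction to $Q$ is not the restriction of a codeword.

**Lemma 5.2.** *There are constants $\delta,\gamma,q_0>0$ and an unbounded sequence of lengths $n$, with bounded consecutive ratios, such that the following holds for every $b\ge1$. There is an $\mathbb F_2$-linear code $X\subseteq(\mathbb F_2^b)^n$ with $|X|\ge2^{bn/2}$, whose codewords differ in at least $\delta n$ symbols. It has a list of $O(n)$ checks of size at most $q_0$, and every word failing at most a $\gamma$ fraction of them is within $\delta n/4$ symbols of $X$.*

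Let $Q_1,\dots,Q_c$ be the singletons $\{1\},\dots,\{n\}$ followed by the checks, so $c=\Theta(n)$.

Choose $y_1,\dots,y_h\in X$, with $h=\Theta(bn)$ even, on which every nontrivial character of $X$ has average at most $1/2$. Random elements work, by Hoeffding's inequality and a union bound. The resulting spectral gap gives $\mathbb E_g|X'\triangle(X'+y_g)|\ge|X'|/2$ whenever $|X'|\le|X|/2$. Integrating over level sets,
$$\mathbb E_g\|F-F(\cdot+y_g)\|_1\ge\tfrac12\|F\|_1\quad\text{for all }F\ge0\text{ with }|\mathrm{supp}\,F|\le|X|/2.\tag{8}$$

Also fix a constant $m$ and perfect matchings $\alpha_1,\dots,\alpha_{m-1}$ of $[h]$ whose union has edge expansion $\Omega(1)$. Any regular bipartite expander decomposes in this way. Edge expansion gives
$$\|F-\mathbb EF\|_1=O(1)\sum_i\|F-F\circ\alpha_i\|_1\quad\text{for all }F:[h]\to\mathbb R.\tag{9}$$

The non-terminals of $G$ are $S=X\times[h]\times\mathbb Z_m$. In a vertex $(x,g,i)$, we call $i$ the *color* and $(g,i)$ the *tag*. For $t\in\mathbb Z_m$, define a permutation $\rho_t$ of $S$ by
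$$\rho_t(x,g,i)=\begin{cases}(x,g,i+t)&t\ne0,\\(x,\alpha_ig,i)&t=0,\ i\ne0,\\(x+y_g,g,0)&t=0,\ i=0.\end{cases}$$
Then $\rho_t^{-1}=\rho_{-t}$, and $\rho_t$ adds $t$ to the color. Let $A_{SS}$ be the sum of these $m$ permutation matrices, divided by $m|S|$.

For $\ell\in[c]$, put $a_\ell(x,g,i)=(\ell,x|_{Q_\ell},g,i)$, and let $T_\ell$ be the range of $a_\ell$. The terminals are $T=\bigcup_\ell T_\ell$. Join each $v\in S$ to each $a_\ell(v)$ with weight $1/(c|S|)$.

Every $v\in S$ has degree $2/|S|$, and every $T_\ell$ has volume $1/c$. The number of terminals is
$$|T|\le chm\,2^{bq_0}=O(n^2b\,2^{bq_0}).\tag{10}$$
Each $\rho_t$ acts on $T_\ell$ by the same formulas, and $a_\ell\circ\rho_t=\rho_t\circ a_\ell$.

### 5.2 Decoding a Sparsifier

Let $H$ be a $(4,\varepsilon)$-walk sparsifier of $G$ with non-terminals $S'$, and put $\eta=\sqrt{\varepsilon c}$. If $H$ is an entrywise sparsifier, put $\eta=\sqrt\varepsilon$ instead. Assume $\eta\le1$. We first assign to each vertex of $S'$ one terminal from each group.

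**Lemma 5.3.** *There are maps $a_\ell:S'\to T_\ell$, a measure $\mu$ on $S'$, and a symmetric measure $\nu$ on $S'\times S'$ with the following properties.*

(a) *For all $\ell,\ell'$ and all maps $F,F'$ from $T_\ell,T_{\ell'}$ to a common set, the numbers*
$$\mu\{v:F(a_\ell(v))=F'(a_{\ell'}(v))\}\quad\text{and}\quad\nu\{(v,v'):F(a_\ell(v))=F'(a_{\ell'}(v'))\}$$
*are within $O(\eta)$ of the probabilities of the same events in $G$. In $G$, the vertex $v\in S$ is uniform and $v'=\rho_tv$ for uniform $t$. In particular, both measures have mass $1+O(\eta)$.*

(b) *For each color $i$,*
$$\sum_{v\in S'}\Big|\sum_{v':\,a_1(v')\text{ has color }i}\nu(v,v')-\frac{\mu(v)}m\Big|=O(\eta).$$

*Proof.* In either graph, write
$$N=\begin{pmatrix}E&B^\top\\B&C/2\end{pmatrix}$$
with the terminals first. For $U\subseteq T_\ell$, let $\xi_U=\sqrt2\,c\,BD_T^{1/2}\mathbf 1_U\ge0$, where $D_T$ holds the terminal degrees of $G$. In $G$ we have $E=0$, the matrix $C$ is the average of the $\rho_t$, and $\xi_U(v)=|S|^{-1/2}\mathbf 1\{a_\ell(v)\in U\}$.

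We claim that for disjoint sets $U_z\subseteq T_\ell$, disjoint sets $U'_z\subseteq T_{\ell'}$, and $j\in\{0,1,2\}$,
$$\sum_z\big|\langle\xi_{U_z},C^j\xi_{U'_z}\rangle_H-\langle\xi_{U_z},C^j\xi_{U'_z}\rangle_G\big|=O(\eta^2).\tag{11}$$
When $E=0$, the terminal blocks of $N^2,N^3,N^4$ are
$$B^\top B,\qquad\tfrac12B^\top CB,\qquad\tfrac14B^\top C^2B+(B^\top B)^2.$$

- In the spectral case $\|E_H\|\le\varepsilon$, so replacing $E_H$ by $0$ changes these powers by $O(\varepsilon)$. Hence $B^\top C^jB$ is preserved up to $O(\varepsilon)$ in norm. The left side of (11) is then $O(\varepsilon c^2)\sum_z\sqrt{\mathrm{vol}\,U_z\,\mathrm{vol}\,U_z'}=O(\varepsilon c)$.
- In the entrywise case $E_H=0$, and the error in $B^\top C^jB$ is entrywise at most $O(\varepsilon)(N_G^{j+2})_{TT}$. Every vertex of $G$ steps into $T_{\ell'}$ with probability at most $1/(2c)$. So the left side of (11) is $O(\varepsilon c^2)\,\mathrm{vol}(T_\ell)/c=O(\varepsilon)$.

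From now on we work in $H$. Let $\varphi=\xi_{T_1}$, and set
$$\mu(v)=\varphi(v)^2,\qquad\nu(v,v')=\varphi(v)C_{vv'}\varphi(v').$$
Let $a_\ell(v)$ be a terminal $a\in T_\ell$ that maximizes $\xi_{\{a\}}(v)$. The remainder $\zeta(v)=\xi_{T_\ell}(v)-\xi_{\{a_\ell(v)\}}(v)$ satisfies
$$\zeta(v)^2\le\zeta(v)\,\xi_{T_\ell}(v)\le\xi_{T_\ell}(v)^2-\sum_{a\in T_\ell}\xi_{\{a\}}(v)^2 .$$
The right side vanishes in $G$, so (11) gives $\|\zeta\|^2=O(\eta^2)$. Likewise $\|\xi_{T_\ell}-\varphi\|^2=O(\eta^2)$. For disjoint $U_z\subseteq T_\ell$, we have
$$\sum_z\big(\xi_{U_z}(v)-\xi_{T_\ell}(v)\mathbf 1\{a_\ell(v)\in U_z\}\big)^2\le2\zeta(v)^2.$$
Combining these bounds,
$$\sum_z\big\|\xi_{U_z}-\varphi\,\mathbf 1\{a_\ell\in U_z\}\big\|^2=O(\eta^2).\tag{12}$$

Take $U_z=F^{-1}(z)$ and $U'_z=F'^{-1}(z)$. The two numbers in (a) are
$$\sum_z\langle\varphi\mathbf 1\{a_\ell\in U_z\},\,C^j\varphi\mathbf 1\{a_{\ell'}\in U'_z\}\rangle\qquad(j=0,1).$$
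So (a) follows from (11), (12), Cauchy–Schwarz and $\|C\|\le2$.

For (b), let $U\subseteq T_1$ be the terminals of color $i$. In $G$ we have $C\xi_U=\xi_{T_1}/m$. Expanding the square and using (11) gives $\|C\xi_U-\varphi/m\|^2=O(\eta^2)$ in $H$. This is the only step that needs walks of length four. By (12),
$$\|C(\varphi\mathbf 1\{a_1\in U\})-\varphi/m\|=O(\eta).$$
Multiply pointwise by $\varphi$ and apply Cauchy–Schwarz. $\square$

A typical vertex of $H$ may still have a constant fraction of its terminals assigned inconsistently. The code corrects these errors.

*Proof of Theorem 5.1.* We show that $|S'|>|X|/2$ whenever $\eta$ is at most a small absolute constant $\eta_0$.

**Vertices.** For $v\in S'$, the terminals $a_1(v),\dots,a_n(v)$ spell a word $\tilde x(v)$. Let $x(v)$ be a nearest codeword. Let $\mathrm{dec}(v)\in S$ consist of $x(v)$ and the tag of $a_1(v)$, which we also call the tag of $v$.

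Fix a check $Q_\ell$ and a coordinate $p\in Q_\ell$. By Lemma 5.3(a), the terminals $a_\ell(v)$ and $a_p(v)$ carry the same $p$-th symbol outside a set of $\mu$-mass $O(\eta)$. So $\tilde x(v)$ fails each given check on mass $O(\eta)$. By Markov's inequality and Lemma 5.2, outside mass $O(\eta)$ the word $\tilde x(v)$ is within $\delta n/4$ symbols of $x(v)$. Call such vertices *good*.

**Edges.** Call a coordinate $p\in[n]$ *consistent* for $(v,v')$ if

- $a_p(v)$ and $a_p(v')$ carry the tags of $v$ and $v'$, respectively, and
- $a_p(v')=\rho_ta_p(v)$ for some $t$.

By Lemma 5.3(b), both marginals of $\nu$ are within $O(\eta)$ of $\mu$ in $\ell_1$. So by Lemma 5.3(a), the first condition fails on $\nu$-mass $O(\eta)$. The $m$ events $a_p(v')=\rho_ta_p(v)$ are disjoint, and each has mass $1/m+O(\eta)$. So the second condition also fails on mass $O(\eta)$.

By Markov's inequality, outside $\nu$-mass $O(\eta)$, both $v$ and $v'$ are good and all but $\delta n/4$ coordinates are consistent. Fix such a pair, and let $t$ be the color of $v'$ minus that of $v$. Every consistent coordinate uses this $t$.

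On vertices with the tag of $v$, the map $\rho_t$ adds a fixed codeword $y$, equal to $0$ or some $y_g$. The codewords $x(v')$ and $x(v)+y$ differ in at most $3\delta n/4$ symbols, so they are equal. Any consistent coordinate shows that the tags also correspond. Thus
$$\mathrm{dec}(v')=\rho_t\,\mathrm{dec}(v).\tag{13}$$

**Expansion.** Let $\nu_t$ be the restriction of $\nu$ to pairs with color difference $t$. By Lemma 5.3(b) and symmetry, both of its marginals are within $O(\eta)$ of $\mu/m$. Let $\hat\mu$ be the image of $\mu$ under $\mathrm{dec}$. By (13),
$$\|\hat\mu\circ\rho_t-\hat\mu\|_1=O(\eta)\quad\text{for every }t.$$

The cases $t\ne0$ show that $\hat\mu$ is within $O(\eta)$ of its average over colors. The case $t=0$ then shows that its marginal on $X\times[h]$ is $O(\eta)$-invariant under every $\alpha_i$ and under $(x,g)\mapsto(x+y_g,g)$. By (9), this marginal is within $O(\eta)$ of its average over $g$. Hence the marginal $F$ on $X$ satisfies
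$$\mathbb E_g\|F-F(\cdot+y_g)\|_1=O(\eta),\qquad\|F\|_1=1+O(\eta).$$
The support of $F$ has at most $|S'|$ points. For $\eta\le\eta_0$, inequality (8) therefore forces
$$|S'|>|X|/2\ge2^{bn/2-1}.$$

**Parameters.** For (a), take an admissible $n=\Theta(1/\varepsilon)$ with $\varepsilon c\le\eta_0^2$, and let $b=\lfloor\log_2k/(6q_0)\rfloor$. Then $n\le k^{1/3}$, so (10) gives $|T|=O(k^{5/6}\log k)\le k$. Here we use that $k\ge\varepsilon_0^{-3}$ is large. The bound is $2^{bn/2-1}=k^{\Omega(1/\varepsilon)}$.

For (b), $\eta$ does not depend on $c$. Take $b=1$ and $n=\Theta(\sqrt k)$.

For (c), the case $\theta=0$ shows that a universal sparsifier preserves terminal degrees within $1\pm\varepsilon$. So its PageRank blocks $(1-\theta)D_{TT}^{1/2}\mathbf{SC}(D-\theta A,T)^{-1}D_{TT}^{1/2}$ have error $O(\varepsilon)$. By Lemma 4.2, it is a $(4,O(\varepsilon\log^8(1/\varepsilon)))$-walk sparsifier. Apply (a), after decreasing $\varepsilon_0$. $\square$

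### 5.3 Exact Coarsening

The guarantee of Fahrbach et al. (2020) for one $\theta$ is exact. For four walk lengths, no exact bound in terms of $k$ exists.

**Theorem 5.4.** *For every $n$, there is a graph with $9$ terminals and $3n$ non-terminals such that every $(4,0)$-walk sparsifier has at least $3n$ non-terminals.*

*Proof.* Take a cycle on $\mathbb Z_{3n}$ with unit weights, and terminals $\mathbb Z_3\times\mathbb Z_3$. Join vertex $t$ to terminal $(t\bmod3,j)$ with weight $2+\cos(\frac{2\pi t}{3n}+\frac{2\pi j}3)$. Every cycle vertex has degree $8$. Let $\omega=e^{2\pi\mathrm i/(3n)}$, and define $B,C$ as in Lemma 5.3.

For $i\in\mathbb Z_3$, consider the three columns of $B$ indexed by $(i,\cdot)$. The vector $\varphi_i(t)=\mathbf 1\{t\equiv i \bmod 3\}$ is a combination of them with positive coefficients. The vector $\psi_i(t)=\omega^t\varphi_i(t)$ is a complex combination of them. Define $\varphi_i,\psi_i$ in $H$ by the same combinations.

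The matrices $B^\top C^jB$ with $j\le2$ agree in $G$ and $H$. So in $H$, the vectors $\varphi_i\ge0$ are orthogonal and have disjoint supports $V_i$. The vector $\psi_i$ is nonzero and vanishes outside $V_i$. Also $C\varphi_i=(\varphi_{i-1}+\varphi_{i+1})/4$, because the squared norm of the difference is the same as in $G$.

Put $z(v)=\psi_i(v)/\varphi_i(v)$ for $v\in V_i$. Then
$$\sum_{v\in V_i,\,w\in V_{i+1}}C_{vw}\varphi_i(v)\varphi_{i+1}(w)\,|z(w)-\omega z(v)|^2=\frac{\|\psi_i\|^2+\|\psi_{i+1}\|^2}4-2\,\mathrm{Re}\big(\omega\,\psi_{i+1}^*C\psi_i\big).$$
The right side has the same value as in $G$, namely $0$. Every $v\in V_i$ has a neighbor $w\in V_{i+1}$, since $C\varphi_{i+1}(v)>0$. For this neighbor, $z(w)=\omega z(v)$. Starting from a vertex with $z\ne0$, we obtain $3n$ distinct values of $z$. $\square$

## 6 Conclusion

At any fixed accuracy, one graph of size polynomial in the number of terminals reproduces their PageRank matrices, heat kernels and DeepWalk matrices at every time scale. The degree of this polynomial must grow as the error shrinks. For each fixed window $W\ge4$, the optimal degree is $\Theta(1/\varepsilon)$.

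Three questions remain. For universal sparsifiers, our bounds on the exponent range from $\tilde\Omega(1/\varepsilon)$ to $\tilde O(1/\varepsilon^4)$. Our lower bound uses four walk lengths together, so it does not rule out smaller graphs tailored to a single DeepWalk window. Finally, our results are worst-case size bounds with large constants. They do not address running time, or the smaller sparsifiers that structured networks may admit.

## A Locally Testable Codes over Large Alphabets

**Fact A.1** (Dinur et al., 2022). *There are constants $\delta,\kappa_0,q_0>0$ and an infinite family of linear codes $\mathcal C\subseteq\mathbb F_2^n$ of rate at least $1/2$ and relative distance at least $\delta$. Each has a distribution on checks of size at most $q_0$, such that every word $x$ fails a random check with probability at least $\kappa_0$ times the relative distance from $x$ to $\mathcal C$.*

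In their construction, the length is $\Theta(|\mathrm{PSL}_2(\mathbb F_p)|)=\Theta(p^3)$, where $p$ ranges over the primes of a fixed arithmetic progression. So consecutive lengths have bounded ratio.

*Proof of Lemma 5.2.* Let $\gamma=\kappa_0\delta/16$, and sample $O(n)$ checks. By a Chernoff bound and a union bound over the $2^n$ binary words, we may assume that every binary word failing at most a $\gamma$ fraction of them is within $\delta n/8$ of $\mathcal C$.

Let $X$ consist of the $n\times b$ matrices whose columns lie in $\mathcal C$, with the rows as symbols. Its size and distance are as claimed. The rest is a standard argument for interleaved codes (compare Ames et al., 2017).

Suppose that a matrix $\tilde x$ fails at most a $\gamma$ fraction of the checks. Then so does $\tilde x\lambda$, for every $\lambda\in\mathbb F_2^b$. Hence $\tilde x\lambda\in\mathcal C+e_\lambda$ for some $e_\lambda$ of weight at most $\delta n/8$. The codeword $e_\lambda+e_{\lambda'}+e_{\lambda+\lambda'}$ has weight less than $\delta n$, so it is zero. Thus $\lambda\mapsto e_\lambda$ is linear, and its matrix $e$ satisfies $\tilde x-e\in X$. Each nonzero row of $e$ contributes to the weight of $e_\lambda$ for half of all $\lambda$. So $e$ has at most $\delta n/4$ nonzero rows. $\square$

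## B Windows of Size at Most Three

**Theorem B.1.** *Every graph has a $(3,\varepsilon)$-walk sparsifier with $O(k/\varepsilon^2)$ vertices.*

*Proof.* For $v\in S$, let $p_v\in\mathbb R^T$ list its transition probabilities to the terminals. Put
$$K_2=\sum_{v\in S}d_vp_vp_v^\top,\qquad K_3=\sum_{v,w\in S}A_{vw}p_vp_w^\top.$$
Let $E=N_{TT}$ and $M_j=D_{TT}^{-1/2}K_jD_{TT}^{-1/2}$. The first three terminal blocks are
$$E,\qquad E^2+M_2,\qquad E^3+EM_2+M_2E+M_3.$$

Replace each $v\in S$ by one copy for each of its edges $vw$ inside $S$. This copy keeps that edge and receives a fraction $A_{vw}/\sum_{w'\in S}A_{vw'}$ of every edge from $v$ to $T$. Vertices with no edge inside $S$ are left alone. The operation preserves $K_2$, $K_3$ and the terminal degrees, and the non-terminals now form components of size at most two.

Let $D^e,K_2^e,K_3^e$ be the contributions of a component $e$ to the terminal degrees, to $K_2$ and to $K_3$. They scale linearly with the weights of its edges, including those to $T$. The block-diagonal matrix $\mathrm{diag}(D^e,\,K_2^e+K_3^e,\,K_2^e-K_3^e)$ is positive semidefinite of order $3k$.

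By de Carli Silva et al. (2016), a sum of positive semidefinite matrices of order $3k$ is approximated within $1\pm\varepsilon$ by a nonnegative reweighting of $O(k/\varepsilon^2)$ of its terms. Keep and reweight the corresponding components, and keep all edges inside $T$. Since $K_2\preceq D_{TT}$, each of $E,M_2,M_3$ changes by $O(\varepsilon)$ in norm. Rescaling $\varepsilon$ completes the proof. $\square$
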